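# Optimal placement of sampling sites for convolutional functional autoregressive models

Claude

*Autonomous unpublished manuscript*

## Abstract

The convolutional functional autoregressive model of Liu, Xiao and Chen (2016) was analyzed for curves recorded on a dense regular grid. We determine how well its convolution functions can be estimated from $T$ curves when the $N\ge4$ sites on each curve may be placed freely. We assume Hölder smoothness $\zeta>1$, a uniform version of their stationarity condition, and Ornstein–Uhlenbeck noise with unknown parameters in a compact set. For exact readings at sites that stay fixed over time, the minimax squared error under the best design has order
$$T^{-2\zeta/(2\zeta+1)}+(N^2T)^{-2\zeta/(2\zeta+3)}+N^{-4\zeta}.$$
A regular grid cannot go below order $N^{-2\zeta}$. The improvement comes from a sparse ruler made of close pairs of sites. If the sites may move, even in response to the data, the order becomes $T^{-2\zeta/(2\zeta+1)}+(NT)^{-\zeta/(\zeta+1)}$. We also obtain both rates under Gaussian measurement error of any known variance in $[0,1]$. With unit variance, the rate for fixed sites has five regimes, including one in which it does not depend on $T$. The upper and lower bounds match up to constants.

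*Keywords:* Functional time series; Minimax lower bound; Sampling design; Sparse ruler

## 1. Introduction

Functional data are recorded at finitely many sites, and the choice of sites limits what can be learned. Cai and Yuan (2011) found the minimax rates for a mean function under common and independent designs. With $N$ common sites and smoothness $\zeta$, the squared error cannot fall below order $N^{-2\zeta}$, however many curves are available. Rates that account for discrete sampling have since been obtained for covariance kernels (Berger and Holzmann, 2024), covariances with symmetries (Nembe, 2026) and functional linear regression (Yan and Yao, 2026).

For serially dependent curves, the basic model is the functional autoregression of Bosq (2000). Wang et al. (2020) and Caponera and Panaretos (2022) gave convergence rates for its operators under discrete sampling, and Mas and Roche (2026) studied minimax prediction. Convolution operators have been studied in regression by Zhang et al. (2025), and in subsampled deterministic systems by Tang (2015).

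Liu et al. (2016) proposed the convolutional functional autoregressive (CFAR) model, in which every autoregressive operator is a convolution. Their theory concerns exact readings on a regular grid, with $N^2/T\to\infty$ and given noise parameters. For integer $\zeta\ge2$, they bound the asymptotic bias of a spline estimator with $k$ basis functions by $O(k^{3/2-\zeta_0})$ and its variance by $O(k/T)$, where $\zeta_0=\min(\zeta,4)$. Balancing these bounds gives a root mean squared error of order $T^{-(2\zeta_0-3)/(4\zeta_0-4)}$. They note that their procedure also accommodates irregular and time-varying sites. We ask how far their result can be improved when both the estimator and the sites are chosen optimally.

A convolution function acts through differences of sites, and $N$ sites can have order $N^2$ distinct differences. This observation underlies sparse rulers and nested arrays in signal processing (Moffet, 1968; Pal and Vaidyanathan, 2010). The closest statistical work is Eldar et al. (2020). They estimate a Toeplitz covariance matrix from independent vectors, and give upper and lower bounds for rulers ranging from the sparsest to the full one. We borrow the idea of such redundant rulers. We also use close pairs of sites, a familiar device in geostatistical design (Diggle and Lophaven, 2006).

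The Toeplitz theory does not apply directly to CFAR processes. Their autocovariances are in general not Toeplitz and depend nonlinearly on the convolution functions. Moreover, each reading is driven by the whole of the previous curves, most of which is unobserved.

This article has three main results.

1. We find the minimax rate over all fixed designs. Given a long enough record, $N$ sites can resolve the convolution functions at scale $N^{-2}$, and no placement does better.
2. We find the minimax rate over all moving designs, and show that a deterministic schedule attains it.
3. We show that regular grids, well separated sites and independent uniform sites can each lose a power of the sample size.

The upper bounds hold over the whole parameter class, without requiring the convolution functions to be close to zero. To our knowledge, minimax rates optimized over the design have not been obtained before for this model.

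Section 2 describes the model and two stability properties. Section 3 constructs the designs and the estimator, and Section 4 states the rates. The Appendix contains the proofs.

We use the following notation. The Euclidean norm is $|\cdot|$, the $L_2$ norm of a scalar or vector function is $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. For a random variable, $\|U\|_P=(EU^2)^{1/2}$. For intervals $I=[x,y]$ and $J$ of positive length,
$$\nabla_If=\frac{f(y)-f(x)}{y-x},\qquad A_If=\frac1{|I|}\int_If,\qquad A_{I,J}f=\frac1{|I||J|}\int_I\int_Jf(s-u)\,du\,ds .$$
For $f$ on $[-1,1]$, put
$$(\Delta_fg)(s)=\int_0^1f(s-u)g(u)\,du,\qquad \|f\|_*=\sup_{-1\le x<y\le1}\Big|\int_x^yf\Big| .$$
Let $r=\lceil\zeta\rceil-1$. The norm $\|f\|_{C^\zeta}$ is $\max_{j\le r}\|f^{(j)}\|_\infty$ plus the Hölder constant of $f^{(r)}$ of order $\zeta-r$.

## 2. CFAR models and sampling designs

The CFAR($p$) process is the stationary causal solution of
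$$X_t=\sum_{i=1}^p\Delta_{\phi_i}X_{t-i}+\varepsilon_t\quad\text{on }[0,1].\tag{1}$$
The noise curves are independent stationary Ornstein–Uhlenbeck (O–U) processes,
$$\varepsilon_t(s)=\frac{\sigma}{\sqrt{2\rho}}e^{-\rho s}\xi_t+\sigma\int_0^se^{-\rho(s-u)}dW_t(u),\tag{2}$$
built from independent standard normal variables $\xi_t$ and Wiener processes $W_t$. Write
$$\gamma_l(s,v)=EX_t(s)X_{t-l}(v),\qquad \gamma_\varepsilon(x)=\frac{\sigma^2}{2\rho}e^{-\rho|x|}.$$

Fix $p\ge1$, $\zeta>1$, $L>0$, $0<\kappa<1$, and a compact rectangle in $(0,\infty)^2$, which may be a single point. The parameter space $\Theta$ consists of all $\theta=(\phi,\rho,\sigma)$ such that $(\rho,\sigma)$ lies in the rectangle and $\phi=(\phi_1,\dots,\phi_p)$ satisfies
$$\max_i\|\phi_i\|_{C^\zeta}\le L,\qquad \sum_{i=1}^p\sup_{0\le s\le1}\Big(\int_0^1\phi_i^2(s-u)\,du\Big)^{1/2}\le\kappa .\tag{3}$$
The second inequality is a uniform version of the stationarity condition in Theorem 2 of Liu et al. (2016). Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\Theta$ unless indicated otherwise.

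We observe
$$Y_{t,i}=X_t(s_{t,i})+\nu e_{t,i},\qquad t=1,\dots,T,\quad i=1,\dots,N,\tag{4}$$
where $\nu\in[0,1]$ is known and the $e_{t,i}$ are independent standard normal errors, independent of $X$. A site may be read more than once. The setting of Liu et al. (2016) has $\nu=0$.

**Definition 1.** Let $S_t=(s_{t,1},\dots,s_{t,N})\in[0,1]^N$. A design is **moving** if $S_t$ is a measurable function of the readings before time $t$ and of an independent random seed. It is **fixed** if all $S_t$ equal one nonrandom $S$. Every fixed design is thus also a moving design.

Two functionals of the process carry local information about $\phi$. Let
$$Z_t=\big(X_{t-1}(0),-X_{t-1}(1),\dots,X_{t-p}(0),-X_{t-p}(1)\big)^\top,\qquad V=EZ_tZ_t^\top,$$
$$\phi^\sharp(s)=\big(\phi_1(s),\phi_1(s-1),\dots,\phi_p(s),\phi_p(s-1)\big)^\top .$$
Regress a difference quotient on these past boundary values, and take the lagged covariance of the residuals:
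$$\beta_I(\theta)=V^{-1}E(Z_t\nabla_IX_t),\tag{5}$$
$$\pi_{l,I,J}(\theta)=E\big[(\nabla_IX_t-\beta_I^\top Z_t)(\nabla_JX_{t-l}-\beta_J^\top Z_{t-l})\big].\tag{6}$$
For $\theta,\tilde\theta\in\Theta$, put $h=\phi-\tilde\phi$ and define the weak distance
$$d=d(\theta,\tilde\theta)=\sum_{i=1}^p\|h_i\|_*+|\rho-\tilde\rho|+|\sigma-\tilde\sigma| .$$

**Theorem 1.** *For all $\theta,\tilde\theta\in\Theta$, all intervals $I,J\subset[0,1]$ and $1\le l\le p$,*
$$|\beta_I(\theta)-\beta_I(\tilde\theta)-A_Ih^\sharp|\le Cd,$$
$$|\pi_{l,I,J}(\theta)-\pi_{l,I,J}(\tilde\theta)-\tilde\sigma^2A_{I,J}h_l|\le Cd .$$

The constant does not depend on the lengths of $I$ and $J$. Up to terms controlled by $d$, a close pair of sites near $s$ therefore measures $\phi(s)$ and $\phi(s-1)$, and two close pairs near $s$ and $u$ measure $\phi(s-u)$. The next theorem controls $d$ with a bounded number of further sites.

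**Theorem 2.** *For every $\epsilon>0$ there are an integer $M$ and a constant $C_\epsilon$, depending only on $\epsilon$ and $\Theta$, such that with $\mathcal G=\{0,1/M,\dots,1\}$,*
$$d\le\epsilon\|h\|+C_\epsilon\max_{0\le l\le p}\ \max_{s,v\in\mathcal G}|\gamma_l(s,v)-\tilde\gamma_l(s,v)|\qquad\text{for all }\theta,\tilde\theta\in\Theta .$$

## 3. Design and estimation

We use the grid $\mathcal G$ of Theorem 2 for one value of $\epsilon$, which depends only on $\Theta$ and is specified in the proof of Lemma 3. In this section, $k$ and $T/k$ exceed a sufficiently large constant.

### 3.1. Three designs

Divide $[0,1]$ into cells $I_j=[(j-1)/k,j/k]$, $j=1,\dots,k$. To *measure* a cell $I$ at time $t$, take $m$ readings at each endpoint and form the difference quotient of their averages. The result is $\nabla_IX_t$ plus an error of variance $2k^2\nu^2/m$. Each reading is used for only one cell or grid point, so these errors are independent.

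**Lattice design.** At every time, read $\mathcal G$ and measure all $k$ cells. This takes $2km+M+1$ readings.

**Ruler design.** Let $k=nq$, with $2\le q\le n$ and $n\ge r+1$, and let $m=1$. At every time, read $\mathcal G$ and measure the cells with indices in
$$\{1,\dots,n\}\ \cup\ \{q,2q,\dots,nq\}\ \cup\ \{k-n+1,\dots,k\}.\tag{7}$$
This takes at most $6n+M+1$ readings. For $0\le z\le k-n$, let
$$\mathcal P_z=\{(j+z,j):1\le j\le n,\ q\text{ divides }j+z\},$$
and let $\mathcal P_{-z}$ consist of the reversed pairs. Each pair in $\mathcal P_z$ has both entries in (7) and difference $z$, and
$$|\mathcal P_z|\ge\lfloor n/q\rfloor\ge n^2/(2k).\tag{8}$$

**Scanning design.** Let $1\le n\le k$. Split the first half of the record into $(M+1)^2$ nearly equal blocks of consecutive times, one for each pair $(s,v)\in\mathcal G^2$, and read that pair throughout the block. Split the second half into $\lceil k/n\rceil$ nearly equal blocks. Throughout each of these, read $0$ and $1$ and measure a group of at most $n$ cells, the groups forming a partition of all cells. This takes at most $2nm+2$ readings per curve.

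### 3.2. Sample moments

Estimate each second moment by averaging the corresponding observed products over the record, or over the relevant block of the scanning design. Subtract $\nu^2$ when a reading is multiplied by itself. This gives unbiased estimators, among them $\hat\gamma_l(s,v)$ for $s,v\in\mathcal G$.

Both $\beta_I$ and $\pi_{l,I,J}-E(\nabla_IX_t\nabla_JX_{t-l})$ are fixed rational functions of a bounded number of moments, each involving at most one difference quotient. By Lemma 1 in the Appendix, these moments lie in a compact convex set defined by $V\succeq c\mathbf I$ and a bound $C$ on all entries. Project their estimates on this set before substituting them into (5) and (6).

We obtain $\hat\beta_I$ for every measured cell and, in the ruler design, $\hat\pi_{l,I,J}$ for every pair of measured cells. Let $\hat\pi_{l,z}$ and $\pi_{l,z}$ be the averages of $\hat\pi_{l,I_i,I_j}$ and $\pi_{l,I_i,I_j}$ over $(i,j)\in\mathcal P_z$.

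### 3.3. Estimation

The functional $B_z=A_{I_i,I_j}$ depends only on $z=i-j$. It is a triangular average centered at $z/k$. For a candidate $\tilde\theta\in\Theta$, Theorem 1 suggests estimating the box averages $A_I\phi^\sharp$ and the triangular averages $B_z\phi_l$ by
$$A_I\tilde\phi^\sharp+\hat\beta_I-\beta_I(\tilde\theta),\qquad B_z\tilde\phi_l+\tilde\sigma^{-2}\{\hat\pi_{l,z}-\pi_{l,z}(\tilde\theta)\}.\tag{9}$$
In the lattice and scanning designs, the available boxes cover $[-1,1]$. In the ruler design, use triangles for $|x|\le1-n/k$, and use the boxes from the two end blocks of (7) for the remaining $x$.

For each $x\in[-1,1]$, select $r+1$ consecutive available averages of that kind, supported within distance $(r+2)/k$ of $x$. For each $l$, find the polynomial of degree at most $r$ whose averages equal the values (9), and evaluate it at $x$. Denote the resulting $p$-vector by $\mathcal U_{\tilde\theta}(x)$. Finally, let $\check\theta$ minimize
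$$Q(\tilde\theta)=\|\mathcal U_{\tilde\theta}-\tilde\phi\|+\max_{0\le l\le p}\ \max_{s,v\in\mathcal G}|\hat\gamma_l(s,v)-\tilde\gamma_l(s,v)|\tag{10}$$
over $\Theta$, and set $\hat\phi=\mathcal U_{\check\theta}$.

**Remark 1.** The tuning of the designs depends on $T,N,\nu$ and $\Theta$. The estimator serves to show that the lower bounds are attained. We make no claim about the computational cost of minimizing (10).

## 4. Theoretical properties

### 4.1. Minimax framework

For a design $\mathcal S$, let
$$\mathcal R(\mathcal S)=\inf_{\hat\phi}\ \sup_{\theta\in\Theta}E_\theta\|\hat\phi-\phi\|^2 ,$$
where the infimum is over all estimators. Let $\mathcal R_{\rm fix}$ and $\mathcal R_{\rm mov}$ be the infima of $\mathcal R(\mathcal S)$ over fixed and moving designs. Define
$$\Lambda(k)=\min\Big\{1,\ \frac Nk,\ \frac N{\nu^2k^2}\Big\},$$
with division by zero read as $+\infty$. For $j=1,2$, let $k_j$ solve $k^{2\zeta+1}=T\Lambda(k)^j$. Explicitly,
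$$k_1=\min\big\{T^{\frac1{2\zeta+1}},\ (NT)^{\frac1{2\zeta+2}},\ (NT/\nu^2)^{\frac1{2\zeta+3}}\big\},$$
$$k_2=\min\big\{T^{\frac1{2\zeta+1}},\ (N^2T)^{\frac1{2\zeta+3}},\ (N^2T/\nu^4)^{\frac1{2\zeta+5}}\big\}.$$
Note that $1\le k_2\le k_1$.

### 4.2. Minimax rates for fixed designs

**Theorem 3.** *Under (1)–(4), uniformly in $T\ge1$, $N\ge4$ and $0\le\nu\le1$,*
$$\mathcal R_{\rm fix}\asymp k_*^{-2\zeta},\qquad k_*=\min\{k_1,\ \max(N,k_2),\ N^2\}.$$

The factor $\Lambda(k)$ can be read as the share of information at scale $1/k$ that $N$ readings retain. For $k$ up to order $N$, all cells can be measured, and the regression (5) loses this factor once. At finer scales most cells contain no site. They are reached through the covariance (6) of two difference quotients, which loses the factor twice. Beyond order $N^2$, most cells contain neither a site nor a difference of sites, and distinct parameters can give exactly the same law.

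**Corollary 1.** *If $\nu=0$, then*
$$\mathcal R_{\rm fix}\asymp T^{-\frac{2\zeta}{2\zeta+1}}+(N^2T)^{-\frac{2\zeta}{2\zeta+3}}+N^{-4\zeta},$$
*with transitions at $T=N^{2\zeta+1}$ and $T=N^{4\zeta+4}$. If $\nu=1$, the order of $\mathcal R_{\rm fix}$ is given in Table 1.*

**Table 1.** Minimax squared error over fixed designs when $\nu=1$.

| Length of the record | Order of $\mathcal R_{\rm fix}$ |
|---|---|
| $T\le N^{\zeta+1/2}$ | $T^{-2\zeta/(2\zeta+1)}$ |
| $N^{\zeta+1/2}\le T\le N^{2\zeta+2}$ | $(NT)^{-2\zeta/(2\zeta+3)}$ |
| $N^{2\zeta+2}\le T\le N^{2\zeta+3}$ | $N^{-2\zeta}$ |
| $N^{2\zeta+3}\le T\le N^{4\zeta+8}$ | $(N^2T)^{-2\zeta/(2\zeta+5)}$ |
| $T\ge N^{4\zeta+8}$ | $N^{-4\zeta}$ |

Measurement error delays the final accuracy $N^{-4\zeta}$ but does not prevent it. In the third row, the record can be lengthened by a factor $N$ without any fixed design or estimator improving the order of the risk.

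### 4.3. Minimax rates for moving designs

**Theorem 4.** *Under (1)–(4), uniformly in $T\ge1$, $N\ge4$ and $0\le\nu\le1$,*
$$\mathcal R_{\rm mov}\asymp k_1^{-2\zeta}\asymp T^{-\frac{2\zeta}{2\zeta+1}}+(NT)^{-\frac{\zeta}{\zeta+1}}+\Big(\frac{\nu^2}{NT}\Big)^{\frac{2\zeta}{2\zeta+3}} .$$
*This order is attained by a deterministic design.*

**Remark 2.** The upper bounds in Theorems 3 and 4 are proved for $\sup_xE|\hat\phi(x)-\phi(x)|^2$, so this pointwise risk has the same minimax order. The lower bounds hold even if $\rho$ and $\sigma$ are known and $\phi_2,\dots,\phi_p$ are known to vanish.

**Remark 3.** Let $\nu=0$. The best possible root mean squared error has order $T^{-\zeta/(2\zeta+1)}$. In either class of designs, it is attainable exactly when $N$ is at least of order $T^{1/(2\zeta+1)}$. For $\zeta=4$, the bounds of Liu et al. (2016) give $T^{-5/12}$ with $N\gg T^{1/2}$, whereas the optimum is $T^{-4/9}$ with $N\asymp T^{1/9}$. For $\zeta=2$, their bounds give $T^{-1/4}$, and four moving sites already give $T^{-1/3}$.

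### 4.4. Lower bounds for conventional designs

**Theorem 5.** *Assume (1)–(4), $N\ge4$ and $\tau=T/N^{2\zeta+1}\ge1$.*

*(i) For the regular grid $\{i/(N-1):0\le i<N\}$, $\ \mathcal R(\mathcal S)\ge cN^{-2\zeta}$.*

*(ii) For any fixed design whose sites are at least $\alpha/N$ apart, where $0<\alpha\le1$,*
$$\mathcal R(\mathcal S)\ge cN^{-2\zeta}(\tau/\alpha^2)^{-2\zeta/(2\zeta+5)} .$$

*(iii) If all $s_{t,i}$ are drawn independently and uniformly from $[0,1]$, then*
$$\mathcal R(\mathcal S)\ge cN^{-2\zeta}\{\tau\log(e\tau)\}^{-2\zeta/(2\zeta+3)} .$$

For comparison, when $\nu=0$ and $1\le\tau\le N^{2\zeta+3}$,
$$\mathcal R_{\rm fix}\asymp N^{-2\zeta}\tau^{-2\zeta/(2\zeta+3)},\qquad \mathcal R_{\rm mov}\asymp N^{-2\zeta}\tau^{-2\zeta/(2\zeta+2)} .$$
Part (ii) shows that, as $\tau\to\infty$ in this range, a rate-optimal fixed design must contain close pairs. Part (iii) concerns the kind of design used in Example 2 of Liu et al. (2016). In the same range, it gains at most a logarithmic factor over the best fixed design, and it loses a power of $\tau$ against scanning. We do not claim that the bounds in (ii) and (iii) are attained.

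## Appendix

Write $U=O_W(x)$ if $|E\eta U|\le Cx$ whenever $\|\eta\|_P\le1$, and also whenever $\eta=\nabla_JW_t$ for some $t$ and some interval $J$. Such bounds pass through sums and integrals. For deterministic $g$, we have $\int g\,dW_t=O_W(\|g\|_\infty)$.

Suppose that $U_t=\sum_i\Delta_{\phi_i}U_{t-i}+G_t$ and $\sup_{t,s}\|U_t(s)\|_P<\infty$. Condition (3) implies $\sum_i\sup_s\int_0^1|\phi_i(s-u)|du\le\kappa$. Hence, for every square integrable $\eta$,
$$\sup_{t,s}|E\eta U_t(s)|\le(1-\kappa)^{-1}\sup_{t,s}|E\eta G_t(s)| .\tag{A.1}$$
The same contraction constructs the solution of (1), with bounded second moments.

The function $f_t=X_t-\varepsilon_t$ is continuously differentiable, so
$$dX_t=b_t\,ds+\sigma\,dW_t,\qquad b_t=f_t'-\rho\varepsilon_t=\sum_i\Delta_{\phi_i'+\rho\phi_i}X_{t-i}-\rho X_t .\tag{A.2}$$
For $g\in C^1[-1,1]$, integration by parts gives
$$\Delta_{g'}X_t(s)=g(s)X_t(0)-g(s-1)X_t(1)+\Delta_gb_t(s)+\sigma\int_0^1g(s-u)\,dW_t(u).\tag{A.3}$$

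**Lemma 1.** *The following hold uniformly over $\Theta$, times and sites, for continuous $g$.*

*(i) $X_t(s)$ and $b_t(s)$ are $O_W(1)$. The autocovariances of $X$ and of $b$ at time lag $l$ are $O(\kappa^{|l|/p})$.*

*(ii) $\Delta_gX_t(s)$ and $\Delta_gb_t(s)$ are $O_W(\|g\|_*)$.*

*(iii) If $\eta=\int_0^1g(s-u)dW_t(u)$, then $E\eta X_{t'}(v)$ and $E\eta b_{t'}(v)$ are $O(\|g\|_*)$.*

*(iv) The eigenvalues of $V$ lie in $[c,C]$.*

**Proof.** (i) By (2), $\varepsilon_t(s)=O_W(1)$. The first claim follows from (A.1) and (A.2). For $l\ge1$, (1) gives $\|\gamma_l\|_\infty\le\kappa\max_{1\le i\le p}\|\gamma_{l-i}\|_\infty$. This proves the decay for $X$, and (A.2) transfers it to $b$.

(ii) Let $G$ be the primitive of $g$ vanishing at $0$, so that $\|G\|_\infty\le\|g\|_*$. Applying (A.3) to $G$ gives $\Delta_gX_t(s)=O_W(\|g\|_*)$. The case $\phi=0$ gives the same bound for $\Delta_g\varepsilon_t(s)$.

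It remains to treat $\Delta_gf_t'$, where $f_t'=\sum_i\Delta_{\phi_i'}X_{t-i}$. Expand each summand by (A.3). Since $\phi_i\in C^1$, the expansion is continuously differentiable in mean square as a function of $s$. Its derivative is obtained by replacing $\phi_i$ with $\phi_i'$, so $f_t''(s)=O_W(1)$. Therefore
$$\Delta_gf_t'(s)=G(s)f_t'(0)-G(s-1)f_t'(1)+\Delta_Gf_t''(s)=O_W(\|g\|_*).$$

(iii) The covariance $E\eta\varepsilon_{t'}(v)$ vanishes for $t'\ne t$. For $t'=t$ it equals $\sigma\int_0^vg(s-u)e^{-\rho(v-u)}du$, which is $O(\|g\|_*)$ by integration by parts. Now apply (A.1) and (A.2).

(iv) Given any earlier boundary values, the conditional covariance matrix of $(X_t(0),X_t(1))$ dominates the covariance matrix of $(\varepsilon_t(0),\varepsilon_t(1))$. Successive conditioning gives $\det V\ge c$, and the entries of $V$ are bounded. ■

**Proof of Theorem 1.** Construct the processes $X$ and $\tilde X$ for $\theta$ and $\tilde\theta$ from the same $(\xi_t,W_t)$. By (2), $\varepsilon_t(s)-\tilde\varepsilon_t(s)=O_W(d)$. The difference $X-\tilde X$ satisfies the recursion with coefficients $\tilde\phi$ and input $\sum_i\Delta_{h_i}X_{t-i}+\varepsilon_t-\tilde\varepsilon_t$. By Lemma 1(ii) and (A.1),
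$$X_t(s)-\tilde X_t(s)=O_W(d).\tag{A.4}$$
It follows that $b_t(s)-\tilde b_t(s)=\sum_i\Delta_{h_i'}X_{t-i}(s)+O_W(d)$. Put
$$H_t(s)=\sigma\sum_i\int_0^1h_i(s-u)\,dW_{t-i}(u).$$
Then (A.3) and Lemma 1(ii) give
$$b_t(s)-\tilde b_t(s)=h^\sharp(s)^\top Z_t+H_t(s)+O_W(d).\tag{A.5}$$
By Lemma 1(iii), $H_t(s)$ has covariance $O(d)$ with every value of $X$, $\tilde X$, $b$ and $\tilde b$.

Since $W_t$ is independent of $Z_t$, we have $\beta_I=V^{-1}E(Z_tA_Ib_t)$, which is bounded. By (A.4) and (A.5),
$$V-\tilde V=O(d),\qquad E(Z_tA_Ib_t)-E(\tilde Z_tA_I\tilde b_t)=VA_Ih^\sharp+O(d).$$
With Lemma 1(iv), this proves the first assertion.

The residual in (6) is $\sigma\nabla_IW_t+G_{t,I}$, where $G_{t,I}=A_Ib_t-\beta_I^\top Z_t=O_W(1)$. By the first assertion, the boundary term of (A.5) cancels in the difference:
$$G_{t,I}-\tilde G_{t,I}=A_IH_t+O_W(d).\tag{A.6}$$
For $l\ge1$, $W_t$ is independent of the residual at time $t-l$, so
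$$\pi_{l,I,J}=\sigma E(G_{t,I}\nabla_JW_{t-l})+E(G_{t,I}G_{t-l,J}).$$
By (A.6) and the covariance bound for $H$, the values of the last term at $\theta$ and $\tilde\theta$ differ by $O(d)$. The values of the first term differ by
$$\sigma E(A_IH_t\,\nabla_JW_{t-l})+O(d)=\sigma^2A_{I,J}h_l+O(d).$$
Since $h$ is bounded, $\sigma^2$ may be replaced by $\tilde\sigma^2$. ■

**Proof of Theorem 2.** Let $D=\max_{0\le l\le p}\|\gamma_l-\tilde\gamma_l\|_\infty$. Call a nonnegative function of $(\theta,\tilde\theta)$ *controlled* if, for every $\epsilon>0$, it is at most $\epsilon\|h\|+C_\epsilon D$ on $\Theta^2$. Sums and constant multiples of controlled functions are controlled. We first show that $d$ is controlled.

Let $\Psi_t=\sum_i\Delta_{h_i}X_{t-i}$. For $1\le l\le p$, (1) gives
$$E\Psi_t(s)X_{t-l}(v)=\gamma_l(s,v)-\sum_i\int_0^1\tilde\phi_i(s-u)\gamma_{l-i}(u,v)\,du .$$
The right side vanishes when $\gamma$ is replaced by $\tilde\gamma$, so its modulus is at most $2D$. Multiplying by $h_l(s-v)$, integrating over $v$ and summing over $l$ gives $E\Psi_t(s)^2\le CD\|h\|$. Hence $\sup_s\|\Psi_t(s)\|_P$ is controlled.

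Suppose that $\|h_j\|_*$ is controlled for all $j<i$. By Lemma 1(ii), so is $\sup_s\|\sum_{j\ge i}\Delta_{h_j}X_{t-j}(s)\|_P$. This sum equals $\Delta_{h_i}\varepsilon_{t-i}(s)$ plus an independent term. Thus $u_i=\sup_s\|\Delta_{h_i}\varepsilon_t(s)\|_P$ is controlled.

For a Lipschitz function $\chi$, define
$$\eta_\chi=\frac{2\rho}{\sigma^2}\chi(0)\varepsilon_t(0)+\frac1\sigma\int_0^1(\chi'+\rho\chi)\,dW_t .$$
By (2), $E\eta_\chi\varepsilon_t(u)=\chi(u)$, and so $|\Delta_{h_i}\chi(s)|\le u_i\|\eta_\chi\|_P$. Given $x\in[0,1]$ and $0<\delta\le1$, let $\chi$ equal one on $[0,x]$ and then decrease with slope $-1/\delta$ until it reaches zero. We obtain
$$\Big|\int_{s-x}^sh_i\Big|\le\delta^{1/2}\|h\|+C\delta^{-1/2}u_i .$$
Taking $s=0$ and $s=1$, with $\delta$ arbitrarily small, shows that $\|h_i\|_*$ is controlled. This completes the induction over $i$.

For the noise parameters, use
$$\gamma_\varepsilon(s-v)=\gamma_0(s,v)-\sum_i\int_0^1\phi_i(s-u)\gamma_{-i}(u,v)\,du .$$
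It gives $|(\gamma_\varepsilon-\tilde\gamma_\varepsilon)(s-v)|\le2D+|E\Psi_t(s)X_t(v)|$, which is controlled. On the parameter rectangle, $(\rho,\sigma)$ is a Lipschitz function of $(\gamma_\varepsilon(0),\gamma_\varepsilon(1))$. Therefore $d$ is controlled.

We now pass to the grid. By (A.5), $\|b_t(s)-\tilde b_t(s)\|_P\le C(|h^\sharp(s)|+\|h\|+d)$. Over an interval of length $\delta$, the increment of $X_t-\tilde X_t$ thus has $\|\cdot\|_P$ norm at most $C\delta^{1/2}(\|h\|+d)$. The increments of $X_t$ and $\tilde X_t$ have norm at most $C\delta^{1/2}$. Combine these bounds with (A.4) and
$$(\gamma_l-\tilde\gamma_l)(s,v)=E\{(X_t-\tilde X_t)(s)X_{t-l}(v)\}+E\{\tilde X_t(s)(X_{t-l}-\tilde X_{t-l})(v)\}.$$
If $D_M$ denotes the maximum in the theorem, we get $D\le D_M+CM^{-1/2}(\|h\|+d)$.

Choose $C'$ such that $d\le\epsilon\|h\|/4+C'D$, and then $M$ such that $C'CM^{-1/2}\le\min(\epsilon/4,1/2)$. Then $d\le\epsilon\|h\|+2C'D_M$. ■

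**Lemma 2.** *Let $w=k+k^2\nu^2/m$, and let $T_I$ be the number of times at which cell $I$ is measured. In the designs of Section 3.1,*
$$E\{\hat\gamma_l(s,v)-\gamma_l(s,v)\}^2\le C/T,\qquad E|\hat\beta_I-\beta_I|^2\le Cw/T_I .$$
*In the ruler design, also $E(\hat\pi_{l,z}-\pi_{l,z})^2\le Cw^2k/(n^2T)$.*

**Proof.** A measured difference quotient is the sum of $A_{I_j}b_t$, $\sigma\nabla_{I_j}W_t$ and a measurement error. Regard each of the three terms as a vector indexed by $(t,j)$. By Lemma 1(i), the covariance matrix of the first has absolute row sums $O(k)$. The covariance matrices of the other two are $\sigma^2k\mathbf I$ and $(2k^2\nu^2/m)\mathbf I$. The covariance matrix of the readings on $\mathcal G$ has absolute row sums $O(1)$.

Let $U$ collect the readings on $\mathcal G$ and the measured quotients divided by $\sqrt w$. It is a centered Gaussian vector whose covariance matrix $\Sigma$ has bounded operator norm. For symmetric $B$,
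$$\operatorname{Var}(U^\top BU)=2\|\Sigma^{1/2}B\Sigma^{1/2}\|_F^2\le C\|B\|_F^2 .$$
An average of $n'$ distinct products of coordinates of $U$ therefore has variance at most $C/n'$.

This proves the bound for $\hat\gamma$. It also gives variance $O(w/T_I)$ for the sample moments with at most one quotient. The projection in Section 3.2 does not increase their error, and the rational functions are Lipschitz on the compact convex set. This proves the bound for $\hat\beta_I$, and bounds the mean squared error of the corresponding part of $\hat\pi_{l,z}$ by $Cw/T$.

The remaining part of $\hat\pi_{l,z}$ averages at least $cT|\mathcal P_z|$ distinct products of two quotients. By (8), its variance is at most $Cw^2k/(n^2T)$. This dominates $w/T$, because $w\ge k\ge n$. ■

**Lemma 3.** *Suppose that the statistics $\hat\gamma$, $\hat\beta$ and $\hat\pi$ used in (9) and (10) have mean squared errors $O(k^{-2\zeta})$, uniformly over $\Theta$. Then*
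$$\sup_{\theta\in\Theta}\ \sup_{x\in[-1,1]}E_\theta|\hat\phi(x)-\phi(x)|^2\le Ck^{-2\zeta}.$$

**Proof.** Convolution with a box or triangular density preserves the leading coefficient of a polynomial, so it is a bijection on polynomials of degree at most $r$. Lagrange interpolation then shows that the polynomial in Section 3.3 exists and is unique. After rescaling by $k$, its value at $x$ is a linear combination of the $r+1$ inputs, with weights bounded in terms of $r$ alone. By Taylor's theorem, the true averages of $\phi$ would give $\phi(x)+O(k^{-\zeta})$.

By Theorem 1, each input (9) differs from the true average by a bounded multiple of a sampling error, plus $O(d)$. Thus, simultaneously for all $\tilde\theta$,
$$|\mathcal U_{\tilde\theta}(x)-\phi(x)|\le\Xi(x)+C_1d(\theta,\tilde\theta),\tag{A.7}$$
where $\Xi(x)$ does not depend on $\tilde\theta$ and $E\Xi(x)^2\le Ck^{-2\zeta}$. The constant $C_1$ comes only from Theorem 1 and the interpolation weights, so it does not depend on $\mathcal G$. We choose $\mathcal G$ by taking $\epsilon=1/(4C_1)$ in Theorem 2.

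The set $\Theta$ is compact when $\phi$ carries the uniform norm. The criterion $Q$ is continuous by Theorem 1 and (A.4), so it has a measurable minimizer $\check\theta$.

Let $h$, $d$ and $D_M$ refer to the pair $(\theta,\check\theta)$. Since $Q(\check\theta)\le Q(\theta)$, we have $D_M\le2Q(\theta)$. Now (A.7) and Theorem 2 give
$$\|h\|\le Q(\theta)+\|\Xi\|+\sqrt2\,C_1d,\qquad d\le\frac{\|h\|}{4C_1}+CQ(\theta).$$
Hence $d\le C\{Q(\theta)+\|\Xi\|\}$. Taking $\tilde\theta=\theta$ in (A.7) shows that $EQ(\theta)^2\le Ck^{-2\zeta}$. So $Ed^2\le Ck^{-2\zeta}$, and (A.7) at $\tilde\theta=\check\theta$ completes the proof. ■

We turn to the lower bounds. Fix $(\rho,\sigma)$, an even integer $k$, and a set $\mathcal J\subset\{k/2+1,\dots,k\}$ with $|\mathcal J|\ge k/4$. Fix a nonzero $\psi\in C_c^\infty(0,1)$, and let $a=a_0k^{-\zeta}$ with $0<a_0\le1$. From now on, $g_j$ and $h_j$ denote the bumps
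$$g_j(x)=ak^{-2}\psi(kx-j+1),\qquad h_j=\sigma^{-2}(\rho^2g_j-g_j''),\qquad j\in\mathcal J,$$
which are supported inside $I_j$. Since $\rho^2\gamma_\varepsilon-\gamma_\varepsilon''$ is $\sigma^2$ times the unit mass at zero,
$$\int_{\mathbb R}h_j(x)\gamma_\varepsilon(y-x)\,dx=g_j(y).\tag{A.8}$$

For $\omega\in\{-1,1\}^{\mathcal J}$, take $\phi_1=\phi_\omega=\sum_j\omega_jh_j$ and $\phi_2=\dots=\phi_p=0$. The supports are disjoint, so $\|\phi_\omega\|_{C^\zeta}\le Ca_0$, and these parameters belong to $\Theta$ when $a_0$ is small. The constants in Lemmas 4–7 do not depend on $a_0$.

The function $\Delta_{\phi_\omega}f$ vanishes on $[0,1/2]$, and it depends only on the restriction of $f$ to $[0,1/2]$. Thus $\Delta_{\phi_\omega}^2=0$, and
$$X_t=\varepsilon_t+\sum_j\omega_jF_{t-1,j},\qquad F_{t,j}=\Delta_{h_j}\varepsilon_t .\tag{A.9}$$
Let $P_\omega$ be the law of the data, and let $\omega^j$ be $\omega$ with its $j$th sign reversed. With KL denoting Kullback–Leibler divergence, put
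$$\mathcal K=\max_\omega\sum_{j\in\mathcal J}\mathrm{KL}(P_\omega,P_{\omega^j}).$$

**Lemma 4.** *If $\mathcal K\le k/8$, or if $P_\omega=P_{-\omega}$ for some $\omega$, then $\mathcal R(\mathcal S)\ge ca^2$.*

**Proof.** Integration by parts gives $\|h_j\|^2\ge\sigma^{-4}\|g_j''\|^2\ge ca^2/k$. If $P_\omega=P_{-\omega}$, the risk at one of these two parameters is at least $\|\phi_\omega\|^2\ge ca^2$.

The other case is Assouad's argument (see Tsybakov, 2009). Split the loss over the cells and pair $\omega$ with $\omega^j$. The risk averaged over $\omega$ is at least
$$2^{-|\mathcal J|}\sum_\omega\sum_j\|h_j\|^2\{1-\mathrm{TV}(P_\omega,P_{\omega^j})\}.$$
The norms $\|h_j\|$ are equal. By Pinsker's inequality $\mathrm{TV}\le(\mathrm{KL}/2)^{1/2}$ and Jensen's inequality, the average over $j$ of the total variation distances is at most $1/2$. ■

For a finite set $S$ with distinct points $s_1<s_2<\cdots$, put $\delta_1=1$ and $\delta_i=s_i-s_{i-1}$ for $i\ge2$. Define
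$$\ell_1f=\frac{f(s_1)}{\gamma_\varepsilon(0)^{1/2}},\qquad \ell_if=\frac{f(s_i)-e^{-\rho\delta_i}f(s_{i-1})}{\{\gamma_\varepsilon(0)(1-e^{-2\rho\delta_i})\}^{1/2}}\quad(i\ge2).$$
This is an invertible transformation of the values on $S$, and the $\ell_i\varepsilon_t$ are independent standard normal variables. Put
$$\lambda_i=\min\Big(\delta_i,\frac1{k^2\delta_i}\Big),\qquad \Lambda_k(S)=\sum_i\lambda_i\le\min\Big(2,\frac{|S|}k\Big).\tag{A.10}$$

**Lemma 5.** *(i) If $F$ is a $C^1$ function with values in a Euclidean space, $|F|\le B/k$ and $|F'|\le B$, then $|\ell_iF|^2\le CB^2\lambda_i$.*

*(ii) Let $F_t=(F_{t,j})_{j\in\mathcal J}$. There is a variable $\Omega_t$, depending only on $\varepsilon_t$ and $k$, with $E\Omega_t^2\le C$ and*
$$\sup_s|F_t(s)|\le Ca\Omega_t/k,\qquad \sup_s|F_t'(s)|\le Ca\Omega_t .$$

**Proof.** (i) The numerator of $\ell_iF$ has norm at most $CB\min(\delta_i,1/k)$, and the denominator is at least $c\delta_i^{1/2}$.

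(ii) Let $\Omega_t^2=\|\varepsilon_t\|_\infty^2+\sum_{j=1}^k\operatorname{osc}(\varepsilon_t,I_j)^2$, where osc denotes the maximum minus the minimum. The equation $d\varepsilon_t=-\rho\varepsilon_t\,ds+\sigma\,dW_t$ and Doob's inequality give $E\Omega_t^2\le C$. We have
$$F_{t,j}(s)=\int_{I_j\cap[0,s]}h_j(x)\varepsilon_t(s-x)\,dx,$$
and $F_{t,j}'$ is the same integral with $h_j'$ in place of $h_j$. Moreover,
$$\int|h_j|\le \frac{Ca}k,\qquad \Big|\int h_j\Big|\le \frac{Ca}{k^3},\qquad \int|h_j'|\le Ca,\qquad \int h_j'=0 .$$
If $I_j\subset[0,s]$, subtracting a constant from $\varepsilon_t$ gives
$$k|F_{t,j}(s)|+|F_{t,j}'(s)|\le Ca\{\operatorname{osc}(\varepsilon_t,s-I_j)+k^{-2}\|\varepsilon_t\|_\infty\}.$$
At most one cell has $s$ in its interior, and for that cell the left side is at most $Ca\|\varepsilon_t\|_\infty$. The remaining cells contribute zero. Each interval $s-I_j$ lies in two adjacent cells, and each cell is used a bounded number of times. Summing the squares proves the claim. ■

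**Lemma 6.** *For every moving design, $\mathcal K\le Ca^2T\Lambda(k)$. If the sites depend only on the random seed, then also*
$$\mathcal K\le Ca^2\sum_{t=1}^TE\Lambda_k(S_t\cup\{1/2\}).$$

**Proof.** Revealing additional variables can only increase the divergences. First reveal the seed, all measurement errors, and every $\varepsilon_t$ on $[0,1/2]$. Their law does not depend on $\omega$. They determine every $F_t$, and every $X_t$ on $[0,1/2]$.

Given these variables and the earlier readings, $S_t$ is known. Let the $\ell_i$ be the functionals of $S_t\cup\{1/2\}$. By (A.9), the new readings are equivalent to
$$\ell_iX_t=\ell_i\varepsilon_t+\sum_j\omega_j\ell_iF_{t-1,j},\qquad s_i>1/2 .$$
These $\ell_i\varepsilon_t$ involve only increments of $W_t$ after $1/2$, so they are conditionally independent and standard normal. The chain rule and Lemma 5 give
$$\sum_j\mathrm{KL}(P_\omega,P_{\omega^j})\le2\sum_tE_\omega\sum_i|\ell_iF_{t-1}|^2\le Ca^2\sum_tE_\omega\{\Omega_{t-1}^2\Lambda_k(S_t\cup\{1/2\})\}.$$
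Independence gives the second assertion, and (A.10) gives $\mathcal K\le Ca^2T\min(1,N/k)$ in general.

If $\nu>0$, reveal instead the seed and all the curves $\varepsilon_t$. The new readings are then conditionally independent normal variables with variance $\nu^2$. Hence
$$\mathcal K\le2\nu^{-2}NT\,E\sup_s|F_0(s)|^2\le Ca^2TN/(\nu k)^2 .$$
Together the two bounds prove the first assertion. ■

**Lemma 7.** *Let $S$ be a fixed design with no site in the interior of any $I_j$, $j\in\mathcal J$. If $a_0$ is below a constant depending only on $\Theta$, then*
$$\mathcal K\le Ca^2T\min\{\Lambda_k(S),\ N/(\nu k)^2\}^2 .$$
*If these interiors also contain no difference of two sites, then $P_\omega=P_{-\omega}$ for every $\omega$.*

**Proof.** We claim that for $s,v\in S$,
$$EF_{t,j}(s)\varepsilon_t(v)=g_j(s-v).\tag{A.11}$$
If $I_j\subset[0,s]$, this is (A.8). Otherwise $I_j\subset[s,1]$, and both sides vanish because $s-v\le s$.

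We treat two experiments together. The first observes $X_t$ on $S$ without error, so its divergences dominate those of the data. For it, let $\ell=(\ell_i)$ and $\lambda_i$ be as above, and put $u_t=\ell\varepsilon_t$.

The second is the actual experiment when $\nu>0$. For it, put $\ell_if=f(s_i)/\nu$ and $\lambda_i=(\nu k)^{-2}$ for each of the $N$ readings, and $u_t=\ell\varepsilon_t+e_t$. Lemma 5(i) holds trivially for these functionals.

Choose the experiment with the smaller value of $\lambda=\sum_i\lambda_i$, so that $\lambda\le2$. In either case the transformed data are
$$u_t+\sum_j\omega_j\eta_{t-1,j},\qquad \eta_{t,j}=\ell F_{t,j},\qquad \operatorname{Cov}(u_t)\succeq\mathbf I .$$
They are centered Gaussian, with a block tridiagonal covariance matrix $\Sigma_\omega$. Its diagonal blocks are $\operatorname{Cov}(u_t)+\operatorname{Cov}(\sum_j\omega_j\eta_{t,j})$. Its subdiagonal blocks are $\sum_j\omega_j\Gamma_j$, where $\Gamma_j=E\eta_{t,j}u_t^\top$.

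By (A.11), the $(i,i')$ entry of $\Gamma_j$ is obtained by applying $\ell_i$ in $s$ and $\ell_{i'}$ in $v$ to $g_j(s-v)$. The vector $(g_j(s-v))_j$ has norm $O(a/k^2)$, first derivatives of norm $O(a/k)$, and mixed derivative of norm $O(a)$. Apply Lemma 5(i) in $v$ to this vector and to its $s$-derivative, and then apply it in $s$. This gives $\sum_j(\Gamma_j)_{ii'}^2\le Ca^2\lambda_i\lambda_{i'}$. Summing over $i,i'$, and applying Lemma 5 to $F_t$ as well, we obtain
$$\sum_j\|\Gamma_j\|_F^2\le Ca^2\lambda^2,\qquad \sum_jE|\eta_{t,j}|^2\le Ca^2\lambda .\tag{A.12}$$

Put $\eta_{t,-j}=\sum_{j'\ne j}\omega_{j'}\eta_{t,j'}$. Since $ka^2\le a_0^2$, the Cauchy–Schwarz inequality gives
$$\Big\|\sum_j\omega_j\Gamma_j\Big\|_F^2\le Ca_0^2,\qquad E|\eta_{t,-j}|^2\le C\lambda .$$
For small $a_0$, the first bound implies $\Sigma_\omega\succeq\mathbf I/2$ for all $\omega$.

Reversing $\omega_j$ changes each subdiagonal block by $\pm2\Gamma_j$. It changes each diagonal block by $\pm2E(\eta_{t,j}\eta_{t,-j}^\top+\eta_{t,-j}\eta_{t,j}^\top)$, whose squared Frobenius norm is at most $16\,E|\eta_{t,j}|^2\,E|\eta_{t,-j}|^2$. By (A.12),
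$$\sum_j\|\Sigma_\omega-\Sigma_{\omega^j}\|_F^2\le CTa^2\lambda^2 .$$
For centered Gaussian laws with covariances $\Sigma,\tilde\Sigma\succeq\mathbf I/2$, the sum of the two divergences equals
$$\tfrac12\operatorname{tr}\{\Sigma^{-1}(\tilde\Sigma-\Sigma)\tilde\Sigma^{-1}(\tilde\Sigma-\Sigma)\}\le2\|\tilde\Sigma-\Sigma\|_F^2 .$$
This proves the first assertion.

Under the additional hypothesis, (A.11) gives $\Gamma_j=0$ for all $j$. The diagonal blocks are unchanged when $\omega$ is replaced by $-\omega$. Hence $\Sigma_\omega=\Sigma_{-\omega}$, and the laws of the data agree. ■

By Lemma 4, any bound of the form $\mathcal K\le Ca^2k^{2\zeta+1}=Ca_0^2k$ implies $\mathcal R(\mathcal S)\ge ck^{-2\zeta}$, on taking $a_0$ to be a small enough constant. We use this in the remaining proofs.

**Proof of Theorem 3.** Let $S$ be any fixed design. We prove three lower bounds.

First, let $k$ be the smallest even integer with $k\ge k_1$, and let $\mathcal J$ index all cells in $[1/2,1]$. Then $T\Lambda(k)\le k^{2\zeta+1}$, so Lemma 6 gives $\mathcal R(S)\ge ck_1^{-2\zeta}$.

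Second, let $k$ be the smallest even integer with $k\ge\max(4N,k_2)$. At least $k/4$ of the cells in $[1/2,1]$ have no site in their interior. Let $\mathcal J$ index these cells. By Lemma 7 and (A.10), $\mathcal K\le Ca^2T\Lambda(k)^2\le Ca^2k^{2\zeta+1}$. Thus $\mathcal R(S)\ge c\max(N,k_2)^{-2\zeta}$.

Third, let $\mathcal D=S\cup(S-S)$ and $k=4|\mathcal D|$. Let $\mathcal J$ index the cells in $[1/2,1]$ whose interiors avoid $\mathcal D$. The last assertion of Lemma 7 and Lemma 4 give
$$\mathcal R(S)\ge c|\mathcal D|^{-2\zeta}.\tag{A.13}$$
Since $|\mathcal D|\le2N^2$, the three bounds together give $\mathcal R_{\rm fix}\ge ck_*^{-2\zeta}$.

For the upper bound, $\hat\phi=0$ suffices when $k_*$ is below any given constant. We may therefore assume that $k_*$ is large. Then $N\ge k_*^{1/2}$ is large, and $T\ge k_*^{2\zeta+1}$. In particular, $M+1\le N/2$ and $1/T\le k_*^{-2\zeta}$.

If $k_*\le N$, use the lattice design with $k=\lfloor k_*/4\rfloor$ and $m=\lfloor N/(4k)\rfloor$. It takes at most $N$ readings. Since $k\le k_1$,
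$$\frac wT\le\frac{Ck}T\Big(1+\frac{\nu^2k^2}N\Big)\le\frac{Ck}{T\Lambda(k)}\le Ck^{-2\zeta}.$$

If $k_*>N$, then $k_*\le\min(k_2,N^2)$. Use the ruler design with $n=\lfloor N/12\rfloor$ and $q=\min(n,\lfloor k_*/n\rfloor)$. It takes at most $N$ readings, and $k=nq$ satisfies $ck_*\le k\le k_*$. Since $k\le k_2$,
$$\frac wT\le\frac{w^2k}{n^2T}\le\frac{Ck}T\Big(\frac kN+\frac{\nu^2k^2}N\Big)^2\le\frac{Ck}{T\Lambda(k)^2}\le Ck^{-2\zeta}.$$
In both cases, Lemmas 2 and 3 complete the proof. ■

**Proof of Corollary 1.** Let $\nu=0$. If $T\le N^{2\zeta+1}$, then $k_1=k_2\le N$. Otherwise $k_1\ge k_2\ge N$. In both cases $k_*=\min(k_2,N^2)$, which gives the formula.

Let $\nu=1$. Then $\Lambda(k)=\min(1,N/k^2)$ for $k\ge1$. If $T\le N^{\zeta+1/2}$, both $k_1$ and $k_2$ equal $T^{1/(2\zeta+1)}$. For larger $T$, we have $k_1=(NT)^{1/(2\zeta+3)}$ and $k_2=(N^2T)^{1/(2\zeta+5)}$. The equations $k_1=N$, $k_2=N$ and $k_2=N^2$ give the other three transitions in Table 1. ■

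**Proof of Theorem 4.** The first lower bound in the proof of Theorem 3 used only Lemmas 4 and 6, so it holds for every moving design.

For the upper bound, we may again assume that $k_1$ is large. Use the scanning design with
$$k=\lfloor k_1\rfloor,\qquad n=\min(k,\lfloor N/2\rfloor-1),\qquad m=\Big\lfloor\frac{N-2}{2n}\Big\rfloor .$$
It takes at most $N$ readings per curve, and $nm\asymp N$ because $N\ge4$. Since $T\ge k^{2\zeta+1}$, all blocks are long and $T_I\asymp Tn/k$. Hence
$$\frac w{T_I}\le\frac{Ck}T\Big(\frac kn+\frac{\nu^2k^2}{nm}\Big)\le\frac{Ck}{T\Lambda(k)}\le Ck^{-2\zeta}.$$
Lemmas 2 and 3 complete the proof. ■

**Proof of Theorem 5.** (i) For the regular grid, $|\mathcal D|\le2N$. Apply (A.13).

(ii) Here $\Lambda_k(S)\le N^2/(\alpha k^2)$. Let $k$ be the smallest even integer with $k\ge4N(\tau/\alpha^2)^{1/(2\zeta+5)}$. Then $k\ge4N$ and $T\Lambda_k(S)^2\le k^{2\zeta+1}$. Apply Lemma 7 to the cells in $[1/2,1]$ with no interior site.

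(iii) Consider the gaps between consecutive points of $S_t\cup\{1/2\}$. The expected number of gaps with length in $d\delta$ is at most
$$\{N(N-1)(1-\delta)^{N-2}+2N(1-\delta)^{N-1}\}\,d\delta\le CN^2e^{-N\delta}d\delta .$$
The first term counts gaps between two random sites, and the second counts gaps adjacent to $1/2$. Therefore
$$E\Lambda_k(S_t\cup\{1/2\})\le\frac1{k^2}+CN^2\int_0^1\min\Big(\delta,\frac1{k^2\delta}\Big)e^{-N\delta}d\delta\le\frac{CN^2}{k^2}\log\Big(e+\frac kN\Big).$$
Let $k$ be the smallest even integer with $k\ge N\{\tau\log(e\tau)\}^{1/(2\zeta+3)}$, and use all cells in $[1/2,1]$. Since $\log(e+k/N)\le C\log(e\tau)$, the second assertion of Lemma 6 gives $\mathcal K\le Ca^2k^{2\zeta+1}$. The result follows from Lemma 4. ■
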